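# Divergence of Zap Q-Learning With Nonlinear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zap stochastic approximation multiplies each update by a regularized inverse of a running estimate of the Jacobian. Chen, Devraj, Bušić and Meyn proved that its ODE is stable, and conjectured that its parameter estimates are bounded. This paper disproves the conjecture and determines how much of it survives.

The step-sizes are $1/n$ and $n^{-\rho}$, with $\frac12<\rho<1$. We consider differentiable problems with bounded Jacobian and finite-state Markov noise, under a uniform non-degeneracy condition that makes the ODE globally exponentially stable.

(i) If second derivatives decay like $1/|\theta|$, the algorithm converges almost surely. No slower power suffices. On any irreducible two-state chain there is a smooth, bi-Lipschitz parameterization, uniformly close to the lookup table, for which ordinary Q-learning converges and Zap Q-learning can diverge. For small regularization and small initial step-sizes, the probability of divergence tends to one as the initial condition grows.

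(ii) The mechanism singles out the gradient gains $-DA^\top$ that underlie GQ-learning. Consider real-analytic gains that decrease the residual along the ODE, in dimension at least three, on problems with bounded second derivatives. The slowest possible divergence has order $n$ for a gradient gain, and order $n^{1-\rho}$ for every other gain. The examples attaining these orders are individual noise-free trajectories.

**Keywords:** Reinforcement learning, Q-learning, Two time-scale stochastic approximation

## 1 Introduction

A stable ODE is the usual evidence that a reinforcement learning algorithm is stable. For stochastic approximation (SA) on one time-scale, this evidence can often be turned into a proof [2]. The Zap algorithm of [4, 6] uses two time-scales, and is designed so that its ODE is stable for a large class of nonlinear parameterizations. We show that the algorithm need not inherit this property.

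Let $\Phi$ be an irreducible Markov chain on a finite set $\mathsf Z$, with invariant pmf $\pi$, and let $f:\mathbb R^d\times\mathsf Z\to\mathbb R^d$. The goal is to find a root $\theta^*$ of $\bar f(\theta)=\sum_z\pi(z)f(\theta,z)$. Write $A(\theta)=\partial\bar f(\theta)$. Given a *gain* $G:\mathbb R^{d\times d}\to\mathbb R^{d\times d}$, consider the recursion

$$
\begin{aligned}
\hat A_{n+1}&=\hat A_n+\gamma_{n+1}\big[\partial f(\theta_n,\Phi_{n+1})-\hat A_n\big],\\
\theta_{n+1}&=\theta_n+\alpha_{n+1}G(\hat A_{n+1})f(\theta_n,\Phi_{n+1}),\qquad n\ge n_0,
\end{aligned}
\tag{1}
$$

with

$$
\alpha_n=1/n,\qquad \gamma_n=n^{-\rho},\qquad \rho\in(\tfrac12,1),\qquad \sigma:=1-\rho .
$$

The starting time is $n_0=0$ in [4], while the published version [5] allows an offset. The Zap gain and the ODE associated with (1) are

$$
G_\varepsilon(A)=-[\varepsilon I+A^\top A]^{-1}A^\top,\qquad
\tfrac{d}{dt}\vartheta=G(A(\vartheta))\bar f(\vartheta).
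\tag{2}
$$

Proposition 2.1 of [4] shows that the Zap ODE is globally asymptotically stable under three conditions:

(a) $f$ is Lipschitz and $C^1$ in $\theta$.

(b) $|\bar f|$ is coercive.

(c) The root $\theta^*$ is unique, $A(\theta^*)$ is non-singular, and $A(\theta)^\top\bar f(\theta)\ne0$ for $\theta\ne\theta^*$.

Conjecture II of [4] asserts that $\{\theta_n\}$ is bounded. We disprove it with (a)–(c) all in force.

The obstruction can be seen in continuous time. If $\hat A$ follows the Jacobian with lag $\mu=\alpha_n/\gamma_n=n^{-\sigma}$, then $A(\vartheta)=\hat A+\mu\frac{d}{dt}\hat A$. The chain rule gives

$$
d\bar f=\hat A\,G(\hat A)\bar f\,dt+\mu\,(d\hat A)\,G(\hat A)\bar f .
\tag{3}
$$

The first term is the intended descent. The second is a line integral, which can accumulate when $\hat A$ travels repeatedly around a loop. A ripple in $f$ produces such loops when $\theta_n$ crosses about one wavelength within the memory of the Jacobian estimate. For a ripple of fixed wavelength this happens when $|\theta_n|$ is of order $n^\sigma$. We construct a ripple that holds the parameter in this resonance forever.

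The contributions are as follows.

(i) Thm. 2.1 proves convergence, with no boundedness assumption, for non-degenerate problems with $\partial^2f=O(1/|\theta|)$. If only $\partial^2f=O(|\theta|^{\nu-1})$ with $0<\nu\le1$, it shows that any failure to converge requires growth of order at least $n^{\sigma/\nu}$.

(ii) Thm. 2.2 shows that both statements are sharp. For every $\nu\in(0,1]$ it gives a two-dimensional example on which Zap Q-learning with small $\varepsilon$ diverges, and on which the order $n^{\sigma/\nu}$ is attained.

(iii) Thm. 2.3 classifies the real-analytic descent gains in dimension $d\ge3$. On non-degenerate problems with bounded second derivatives, the only ones that exclude divergence with vanishing increments are $G(A)=-DA^\top$, with $D$ symmetric and positive definite.

**Literature review.** Stability of the nonlinear Zap recursion is listed as open in [6, §2.3.1]. The convergence theorem of [5] assumes bounded iterates, and an appendix there discusses additional sufficient conditions. Our example satisfies its assumptions (A1)–(A3), so boundedness cannot be dropped from that theorem.

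General criteria for stability on two time-scales are given in [9] and, for Markovian noise, in [12]. They require Lipschitz update functions and stable scaled limits at infinity. The product $G(\hat A)f(\theta,z)$ is in general not globally Lipschitz in $(\theta,\hat A)$, so these criteria do not settle the conjecture.

The classical counterexamples [1, 19], and the recent ones in [13], come from a mean flow that is unstable or lacks a unique root. Here the mean flows of both ordinary and Zap Q-learning are globally exponentially stable.

Several ideas below are borrowed. A spiral parameterization is used in [19]. Drift produced by oscillation around a loop is familiar from [3, 8], and persistent locking to a slowly varying resonance is known as autoresonance [7]. That time-scale separation generally gives only semiglobal conclusions is known in singular perturbation theory [18]. The question of what a universally convergent mechanism must do with the Jacobian goes back to [16]. The proofs also use Poisson's equation as in [14], the energy of the heavy ball method [15], and Levinson's method of asymptotic integration [10].

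## 2 Stability and Divergence With a Matrix Gain

### 2.1 A Sufficient Condition for Stability

For $\nu\in[0,1]$, let $\mathcal F_\nu$ denote the class of problems satisfying the following.

**F1.** For each $z$, $f(\cdot,z)$ is $C^1$. Its Jacobian is bounded and locally Lipschitz, with $\|\partial^2f(\theta,z)\|\le C(1+|\theta|)^{\nu-1}$ almost everywhere.

**F2.** There are $\theta^*$ and $c_0>0$ such that $\bar f(\theta^*)=0$ and $|A(\theta)^\top\bar f(\theta)|\ge c_0|\theta-\theta^*|$ for all $\theta$.

These imply (a)–(c), and also $|\bar f(\theta)|\asymp|\theta-\theta^*|$. Here $\asymp$ means that the ratio is bounded above and below by positive constants. For sequences this is required only for large $n$.

A *descent gain* is a locally Lipschitz gain satisfying

$$
y^\top AG(A)y<0\qquad\text{whenever }A^\top y\ne0 .
\tag{4}
$$

This is the property of $G_\varepsilon$ on which the Lyapunov argument of [4] rests. For $f\in\mathcal F_\nu$, compactness gives $c_1>0$ such that

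$$
\bar f(\theta)^\top A(\theta)G(A(\theta))\bar f(\theta)\le-c_1|\bar f(\theta)|^2 .
\tag{5}
$$

Hence the ODE in (2) is globally exponentially stable.

**Theorem 2.1.** *Let $f\in\mathcal F_\nu$ and let $G$ be a descent gain. The following hold for every starting time and initial condition.*

*(i) If $\nu=0$, then $\theta_n\to\theta^*$ a.s.*

*(ii) If $\nu>0$, then almost surely either $\theta_n\to\theta^*$ or $\liminf_n n^{-\sigma/\nu}|\theta_n|>0$.*

The proof is in Appendix A.

### 2.2 A Counterexample for Zap Q-Learning

Take a Markov decision process with states $\{1,2\}$ and one action. Let $P$ be its irreducible transition matrix, $r$ its reward and $\beta\in(0,1)$ its discount factor. The Q-function is the vector $Q^*=(I-\beta P)^{-1}r$. For a map $H:\mathbb R^2\to\mathbb R^2$, define

$$
Q^\theta=Q^*+H(\theta-Q^*),\qquad
f(\theta,(x,x'))=e_x\big[r(x)+\beta Q^\theta(x')-Q^\theta(x)\big],
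\tag{6}
$$

with $\Phi_{n+1}=(X_n,X_{n+1})$. The eligibility vector $e_x$ is the indicator of the current state. It does not depend on $\theta$, as required in [4]. The identity map $H$ gives the lookup table. With $G=G_\varepsilon$, recursion (1) is Algorithm 1 of [4].

**Theorem 2.2.** *Fix $P$, $\beta$, $\rho$, $\nu\in(0,1]$ and $\delta>0$. There are a smooth bi-Lipschitz diffeomorphism $H$ with*

$$
|H(\theta)-\theta|\le\delta|\theta|^{1-\nu},
$$

*a compact set $\mathcal K$ of invertible matrices, and $\varepsilon_1>0$, such that the following hold for every reward $r$.*

*(i) We have $f\in\mathcal F_\nu$ and $\theta^*=Q^*$. Ordinary Q-learning, obtained with $G\equiv I$, converges to $\theta^*$ a.s. from every initial condition.*

*Now let $G$ be any locally Lipschitz gain with $\|G(A)+A^{-1}\|\le\varepsilon_1$ on $\mathcal K$. This includes $G_\varepsilon$ for all sufficiently small $\varepsilon>0$. Let*

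$$
\mathcal D=\{\liminf_n n^{-\sigma/\nu}|\theta_n|>0\}.
$$

*(ii) Restrict $\hat A_{n_0}$ to a bounded set. For every sufficiently large $n_0$, uniformly over that set and the initial state,*

$$
\lim_{R\to\infty}\ \inf_{|\theta_{n_0}|\ge R}\mathsf P(\mathcal D)=1 .
$$

*Moreover, from a non-empty open set of values of $\theta_{n_0}$, we have $|\theta_n|\asymp n^{\sigma/\nu}$ with positive probability.*

*(iii) If $P(1,1)>0$, $n_0=0$ and $X_0=1$, then $\mathsf P(\mathcal D)>0$ for a non-empty open set of values of $\theta_0$.*

The construction and proof are in Appendix B.

**Implications of Thm. 2.2.** Part (iii) disproves Conjecture II for the exact step-sizes of [4]. The mean-square error then tends to infinity, so (a)–(c) cannot support an $O(1/n)$ bound on it either. Together with Thm. 2.1, the theorem shows that $1/|\theta|$ is the exact threshold among power bounds on the curvature.

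For $\nu=1$ the parameterization is uniformly within $\delta$ of the lookup table. Suppose in addition that the chain alternates deterministically between its states, and fix the gain and starting time in (ii). A rescaling of $H$ then makes the algorithm diverge from *every* initial condition with $|\theta_{n_0}-\theta^*|\ge\delta$; see Section B.4.

The restriction to small $\varepsilon$ is a choice of units, since multiplying the eligibility vector by $g$ is equivalent to dividing $\varepsilon$ by $g^2$. The theorem also covers the Zap GQ gain of [4] with small $\varepsilon$. The map $H$ is built for the purpose, and we make no claim about standard neural network architectures.

### 2.3 The GQ Gain and Its Alternatives

A *gradient gain* is one of the form $G(A)=-DA^\top$, with $D$ constant, symmetric and positive definite. Its ODE is preconditioned gradient descent on $\frac12|\bar f|^2$. For $D=I$ and whitened eligibility vectors this is the ODE of GQ-learning [11], although (1) is a different implementation of it.

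A problem is *noise-free* if $f(\theta,z)$ does not depend on $z$.

**Theorem 2.3.** *Let $d\ge3$, and let $G$ be a real-analytic descent gain.*

*(i) Suppose $G$ is a gradient gain. For every $f\in\mathcal F_1$, starting time and initial condition, almost surely either $\theta_n\to\theta^*$ or $\liminf_n|\theta_n|/n>0$. There is a noise-free $f\in\mathcal F_1$ for which the order $|\theta_n|\asymp n$ is attained.*

*(ii) Suppose $G$ is not a gradient gain. There is a noise-free $f\in\mathcal F_1$ such that, for every sufficiently large $n_0$, some initial condition $(\theta_{n_0},\hat A_{n_0})$ gives*

$$
|\theta_n|\asymp n^{1-\rho},\qquad \theta_{n+1}-\theta_n\to0 .
$$

By Thm. 2.1, the order in (ii) is the smallest possible. The proof is in Appendix C.

**Implications of Thm. 2.3.** Vanishing increments force $\theta_n=o(n)$. Thus, among these gains, the implication

$$
\theta_{n+1}-\theta_n\to0\quad\Longrightarrow\quad\theta_n\to\theta^*
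$$

holds a.s. for all problems in $\mathcal F_1$ and all initializations if and only if $G$ is a gradient gain. The example in (i) is an artifact of discretization, in which long steps land on a sequence of exceptional points. The divergence in (ii) is caused by the lag in (3).

A gradient gain has linearization $-DA(\theta^*)^\top A(\theta^*)$. In the tabular case $|A(\theta^*)\mathbf 1|\le1-\beta$, so some eigenvalue has modulus at most $\|D\|(1-\beta)^2$. This is the slow convergence of GQ-learning identified in [4, Prop. 2.3]. Within the family considered in the theorem, every gain that avoids this squaring is exposed to resonance.

Unlike Thm. 2.2, part (ii) supplies a single trajectory. We do not show that it persists under noise for a general gain.

# Appendix

Throughout, we translate the parameter so that $\theta^*=0$. The constant $C$ may change from line to line.

## A Proof of Thm. 2.1

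### A.1 Noise and short windows

The matrix $\hat A_n$ is a convex combination of $\hat A_{n_0}$ and Jacobians of $f$, so it is bounded. Hence, for any locally Lipschitz gain,

$$
|\theta_{n+1}-\theta_n|\le C\alpha_{n+1}(1+|\theta_n|),\qquad
\|G(\hat A_{n+1})-G(\hat A_n)\|\le C\gamma_{n+1}.
\tag{7}
$$

Put $I_n(z)=\mathbf 1\{\Phi_n=z\}-\pi(z)$. Poisson's equation for the finite chain gives

$$
I_{n+1}(z)=M_{n+1}(z)+Z_n(z)-Z_{n+1}(z),
\tag{8}
$$

where $M$ is a bounded martingale difference sequence and $Z$ is bounded. Since $\sum\gamma_n^2<\infty$, the series $\sum\gamma_nI_n(z)$ converges a.s. Therefore

$$
\Delta_n:=\max_z\ \sup_{n/2\le j\le k}\Big|\sum_{i=j}^k\gamma_iI_i(z)\Big|\ \downarrow\ 0\quad\text{a.s.}
$$

For arbitrary functions $w_i$ on $\mathsf Z$, with $\pi$-means $\bar w_i$, summation by parts gives, for $n/2\le j\le k$,

$$
\Big|\sum_{i=j}^k\gamma_i[w_i(\Phi_i)-\bar w_i]\Big|
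\le\Delta_n\sum_z\Big(|w_k(z)|+\sum_{i=j}^{k-1}|w_{i+1}(z)-w_i(z)|\Big).
\tag{9}
$$

In Appendices A and B, $o(1)$ denotes a quantity that is arbitrarily small once $n$ is large and $\Delta_n$ is small. It is uniform in $\theta_{n_0}$ and in bounded $\hat A_{n_0}$.

Fix $T\ge1$ and consider the *window* $|k-n|\le T/\gamma_n$. On it, $\gamma_k=\gamma_n(1+o(1))$ and $\alpha_k=n^{-\sigma}\gamma_k(1+o(1))$. For large $n$, (7) gives

$$
|\theta_k-\theta_n|\le C_Tn^{-\sigma}(1+|\theta_n|).
\tag{10}
$$

Also, for $k\ge n$ in the window,

$$
\hat A_k=\sum_{n-T/\gamma_n<j\le k}\gamma_j\,\omega_{jk}\,\partial f(\theta_{j-1},\Phi_j)+O(e^{-T})+o(1),
\qquad \omega_{jk}=\prod_{i=j+1}^k(1-\gamma_i).
\tag{11}
$$

The factors $\omega_{jk}\in[0,1]$ are monotone in $j$. The weights $\gamma_j\omega_{jk}$ sum to $1+O(e^{-T})+o(1)$.

### A.2 Descent below the resonance

Put $a_n=n^{-\sigma}(1+|\theta_n|)^\nu$ and $n'=n+\lfloor1/\gamma_n\rfloor$. By F1 and (10), the Jacobians vary by at most $C_Ta_n$ on the window. Equations (9) and (11) then give

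$$
\|\hat A_k-A(\theta_n)\|\le Ce^{-T}+C_Ta_n+o(1),\qquad n\le k\le n'.
$$

Sum the parameter recursion from $n$ to $n'$. Freeze the first argument of $f$ using (10), and average the noise using (7) and (9). The result is

$$
\theta_{n'}-\theta_n=n^{-\sigma}\big[G(A(\theta_n))\bar f(\theta_n)+\mathcal E_n\big],
$$

$$
|\mathcal E_n|\le(Ce^{-T}+C_Ta_n)|\theta_n|+o(1)(1+|\theta_n|).
$$

Moreover,

$$
\bar f(\theta_{n'})-\bar f(\theta_n)=[A(\theta_n)+O(a_n)](\theta_{n'}-\theta_n).
$$

Let $V_n=|\bar f(\theta_n)|^2$. Choose $T$ large and then $a_*>0$ small. By (5),

$$
V_{n'}-V_n\le n^{-\sigma}\big[-c_1V_n+o(1)\big]\qquad\text{whenever }a_n\le a_* .
\tag{12}
$$

Suppose that $\liminf a_n=0$. Choose a large $m$ with $a_m$ small, and follow the times $m,m',m'',\dots$. Along them, induction using (12) gives $V_n\le\max(V_m,1)$, and hence $a_n\le Ca_m\le a_*$. Thus (12) applies at all these times.

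The sum of $n^{-\sigma}$ over these times is infinite, because $\log(n'/n)\le n^{-\sigma}$. So $V_n\to0$ along them, and (10) gives $\theta_n\to0$.

For $\nu=0$ we always have $a_n\to0$. For $\nu>0$, the remaining possibility $\liminf a_n>0$ is the alternative in (ii). $\square$

## B Proof of Thm. 2.2

Identify $\mathbb R^2$ with $\mathbb C$, writing $x=x_1+ix_2$. We first design a planar vector field with a barrier. We then build a parameterization for which the rescaled iterates follow this field.

### B.1 The barrier

Set $b=1+\sigma/\nu$ and $\lambda=4b$. For $x\ne0$ define

$$
u(x)=-(1-i\lambda)x,\qquad v(x)=\operatorname{Re}u(x)=-x_1-\lambda x_2,\qquad s(x)=\frac{x_1+2x_2}{|x|},
$$

$$
F(x)=-(b-i\lambda)x+i\kappa\,s(x)\frac{v(x)^2}{1+v(x)^2},\qquad W(x)=x_1^2+x_1x_2+x_2^2 .
$$

**Lemma B.1.** *For sufficiently large $\kappa\ge1$, we have $\nabla W\cdot F>0$ on $\{W=1\}$ and $x\cdot F<0$ on $\{|x|=3\kappa\}$.*

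*Proof.* Direct calculation gives

$$
\nabla W\cdot F=-2bW+\lambda(x_1^2-x_2^2)+\kappa\,\frac{(x_1+2x_2)^2}{|x|}\,\frac{v^2}{1+v^2}.
$$

The last term is non-negative, and vanishes only on the lines $x_1=-2x_2$ and $x_1=-\lambda x_2$. On both lines, $W\le x_1^2$ and $x_1^2-x_2^2\ge\frac34x_1^2$. There the first two terms sum to at least $(\frac34\lambda-2b)W=bW>0$. Compactness of the ellipse gives the first claim for large $\kappa$. The second follows from $x\cdot F\le-|x|^2+\sqrt5\,\kappa|x|$. $\square$

Fix such a $\kappa$. Both curves lie in the interior of $\mathcal X=\{\frac12\le|x|\le4\kappa\}$. Fix $\tau>0$ so that both inequalities hold, with a uniform margin on neighborhoods of the curves, when $F$ is perturbed by any vector of norm at most $\tau$.

### B.2 The parameterization

Define

$$
S(\theta)=\theta\,|\theta|^{\nu(1-i\lambda)-1},\qquad \phi(\theta)=\operatorname{Re}S(\theta),\qquad J(\theta)=|\theta|^{1-\nu}\partial S(\theta),
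$$

with $S(0)=0$. In log-polar coordinates, $S$ is an invertible linear map. We have $|S(\theta)|=|\theta|^\nu$, and $S(t\theta)=t^{\nu(1-i\lambda)}S(\theta)$ for $t>0$. It follows that

$$
\partial S(\theta)\,\theta=\nu(1-i\lambda)S(\theta).
\tag{13}
$$

It also follows that $J$ takes values in a compact set of invertible matrices, and that the $j$th derivatives of $J$ and $s\circ S$ are $O(|\theta|^{-j})$.

Let $\chi:[0,\infty)\to[0,1]$ be smooth, zero on $[0,1]$ and one on $[2,\infty)$. For $\eta\in(0,\frac12]$ and $r_0\ge1$, put

$$
H(\theta)=\theta+\chi(|\theta|/r_0)\,[\partial S(\theta)]^{-1}
\begin{pmatrix}\eta\sin\phi(\theta)\\[2pt] 2\kappa\eta^{-1}s(S(\theta))\cos\phi(\theta)\end{pmatrix}.
\tag{14}
$$

For $p\in\mathbb C$ and $s\in\mathbb R$, denote

$$
w(p,s)=\big(\eta\operatorname{Re}p,\ -2\kappa\eta^{-1}s\operatorname{Im}p\big)^\top .
$$

Since $\partial\phi=e_1^\top\partial S$, differentiation gives

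$$
\partial H=J^{-1}\big[I+\chi\,w(e^{i\phi},s\circ S)\,e_1^\top\big]J+O(|\theta|^{-\nu})\mathbf 1\{|\theta|\ge r_0\}.
\tag{15}
$$

Also, $|H(\theta)-\theta|\le C|\theta|^{1-\nu}$ and $\|\partial^2H\|\le C(1+|\theta|)^{\nu-1}$. These constants depend on $\eta$, which is fixed below, but not on $r_0$.

The bracket in (15) has determinant at least $\frac12$. For large $r_0$, both $\partial H$ and its inverse are therefore bounded. Hadamard's global inverse theorem shows that $H$ is a bi-Lipschitz diffeomorphism.

After translation, (6) becomes

$$
f(\theta,z)=L(z)H(\theta)+\xi(z),\qquad L(x,x')=e_x(\beta e_{x'}-e_x)^\top,
$$

where $\xi$ has mean zero. The mean $\bar L$ of $L$ satisfies, in steady state,

$$
y^\top\bar Ly=\beta\,\mathsf E[y(X_0)y(X_1)]-\mathsf E[y(X_0)^2]\le-(1-\beta)\,\mathsf E[y(X_0)^2].
$$

In particular $\bar L$ is invertible, and so $f\in\mathcal F_\nu$.

Since $|H(\theta)-\theta|\le Cr_0^{-\nu}|\theta|$, increasing $r_0$ ensures that $\theta^\top\bar f(\theta)\le-c_2|\theta|^2$ for some $c_2>0$. For $G\equiv I$, equations (9) and (10) give

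$$
\theta_{n'}-\theta_n=n^{-\sigma}\big[\bar f(\theta_n)+o(1)(1+|\theta_n|)\big],\qquad n'=n+\lfloor1/\gamma_n\rfloor .
$$

Thus an inequality of the form (12) holds for $|\theta_n|^2$, with no restriction on $a_n$. This proves part (i).

### B.3 Averaging over the ripple

Fix $x\in\mathcal X$, and abbreviate $u=u(x)$, $v=v(x)$ and $s=s(x)$. The following system, with $Y=(\phi,\psi)$, will describe the evolution of $S(\theta_k)$ over one window:

$$
\dot Y=[I+w(p,s)e_1^\top]^{-1}u,\qquad \dot p=e^{i\phi}-p,\qquad |p(0)|\le1 .
\tag{16}
$$

**Lemma B.2.** *Uniformly in $x\in\mathcal X$, $\eta\le\frac12$, $T\ge1$ and the initial condition,*

$$
\frac{Y(T)-Y(0)}T=u+i\kappa s\frac{v^2}{1+v^2}+O\Big(\eta+\frac1{\eta T}\Big).
$$

*Proof.* We have $|p|\le1$ throughout, and

$$
\dot\phi=\frac v{1+\eta\operatorname{Re}p}=v-\eta v\operatorname{Re}p+O(\eta^2),\qquad
\dot\psi=\operatorname{Im}u+2\kappa\eta^{-1}s\,(\operatorname{Im}p)\,\dot\phi .
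$$

This proves the claim for the first coordinate.

For the second, substitute $\operatorname{Im}p=\sin\phi-\operatorname{Im}\dot p$. The integrals of $\dot\phi\sin\phi$ and $v\operatorname{Im}\dot p$ are bounded. Hence

$$
\int_0^T(\operatorname{Im}p)\dot\phi\,dt=\eta v\int_0^T(\operatorname{Im}\dot p)(\operatorname{Re}p)\,dt+O(1+\eta^2T).
$$

Put $q=e^{i\phi}/(1+iv)$. Then $e^{i\phi}-q=ivq$ and $\dot q=ivq+O(\eta)$. It follows that $|p-q|\le2e^{-t}+O(\eta)$ and $\dot p=ivq-(p-q)$. Consequently,

$$
\begin{aligned}
\int_0^T(\operatorname{Im}\dot p)(\operatorname{Re}p)\,dt
&=\int_0^T(\operatorname{Re}q)^2\,\dot\phi\,dt+O(1+\eta T)\\
&=\frac{vT}{2(1+v^2)}+O(1+\eta T).
\end{aligned}
$$

The last step integrates $\cos^2(\phi-\arctan v)/(1+v^2)$ with respect to $\phi$. Substitution in the equation for $\dot\psi$ completes the proof. $\square$

Fix $\eta$, and then $T$, so that the error in Lemma B.2 is at most $\tau/3$. Let $\mathcal K$ be the closure of the set of matrices

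$$
\bar L\,J(\theta)^{-1}[I+w(p,s)e_1^\top]J(\theta),\qquad\theta\ne0,\quad|p|\le1,\quad|s|\le\sqrt5 .
$$

This is a compact set of invertible matrices. For the rest of this appendix, denote

$$
x_n=\nu n^{-\sigma}S(\theta_n),\qquad n'=n+\lfloor T/\gamma_n\rfloor .
$$

**Lemma B.3.** *There is $\varepsilon_1>0$, independent of the reward, with the following property. Suppose that $\|G(A)+A^{-1}\|\le\varepsilon_1$ on $\mathcal K$. If $n$ is large, $\Delta_n$ is small and $x_n\in\mathcal X$, then*

$$
\big|x_{n'}-x_n-\nu Tn^{-\sigma}F(x_n)\big|\le\tau\,\nu Tn^{-\sigma}.
$$

*Proof.* We have $|\theta_n|^\nu\asymp n^\sigma$. On a window of any fixed length $T'\ge T$, (10) gives $\theta_k=\theta_n+o(|\theta_n|)$. So the cutoff in (14) equals one there, and $J$ and $s\circ S$ are within $o(1)$ of $J:=J(\theta_n)$ and $s:=s(x_n)$.

Also $f(\theta_k,z)=L(z)\theta_n+o(|\theta_n|)$. Therefore

$$
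S(\theta_{k+1})-S(\theta_k)=\gamma_{k+1}\big[n^{-\sigma}\partial S(\theta_n)\,G(\hat A_{k+1})L(\Phi_{k+1})\theta_n+o(1)\big].
\tag{17}
$$

The bracket is bounded. Hence $k\mapsto e^{i\phi(\theta_k)}$ has bounded total variation on the window.

Define $p_{n_0}=0$ and $p_{k+1}=p_k+\gamma_{k+1}(e^{i\phi(\theta_k)}-p_k)$, so that $|p_k|\le1$. Insert (15) in (11), with window length $T'$, and apply (9). Since $w$ is real-linear in $p$, we obtain

$$
\hat A_k=\bar L\,J^{-1}[I+w(p_k,s)e_1^\top]J+O(e^{-T'})+o(1),\qquad n\le k\le n'.
$$

As $T'$ is arbitrary, the total error is $o(1)$. It follows that

$$
\big\|G(\hat A_k)+J^{-1}[I+w(p_k,s)e_1^\top]^{-1}J\bar L^{-1}\big\|\le\varepsilon_1+o(1).
$$

Now sum (17). By (7) and (9), replacing $L(\Phi_{k+1})$ with $\bar L$ costs $o(1)$. By (13), $n^{-\sigma}\partial S(\theta_n)\theta_n=-u(x_n)$. Thus, for $n\le m\le n'$,

$$
S(\theta_m)-S(\theta_n)=\sum_{k=n}^{m-1}\gamma_{k+1}[I+w(p_k,s)e_1^\top]^{-1}u(x_n)+O(\varepsilon_1)+o(1).
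$$

The constant in $O(\varepsilon_1)$ depends on neither $G$ nor the reward.

So $(S(\theta_k),p_k)$ is a perturbed Euler scheme for (16), whose right side is Lipschitz on $\{|p|\le1\}$. Gronwall's inequality gives

$$
S(\theta_{n'})-S(\theta_n)=Y(T)-Y(0)+O(\varepsilon_1)+o(1).
$$

Choose $\varepsilon_1$ so that the term $O(\varepsilon_1)$ is at most $\tau T/3$. Finally, $n'/n=1+Tn^{-\sigma}(1+o(1))$, so

$$
x_{n'}-x_n=\nu n^{-\sigma}\big[S(\theta_{n'})-S(\theta_n)\big]-\sigma Tn^{-\sigma}x_n+o(n^{-\sigma}).
$$

Lemma B.2 and the identity $b=1+\sigma/\nu$ complete the proof. $\square$

### B.4 Divergence

**Lemma B.4.** *There are $m_1$ and $\iota>0$ such that the following holds. If $m\ge m_1$, $\Delta_m\le\iota$ and $W(x_m)\ge1$, then $\liminf W(x_n)\ge1$. If in addition $|x_m|\le3\kappa$, then $\limsup|x_n|\le3\kappa$.*

*Proof.* Follow the times $m,m',m'',\dots$, at all of which $\Delta_n\le\iota$. Whenever $W(x_n)\ge1$, (10) gives

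$$
|x_k-x_n|\le Cn^{-\sigma}|x_n|,\qquad n\le k\le n'.
$$

So the ellipse $\{W=1\}$ can be crossed only from the neighborhood fixed in Section B.1. There, Lemmas B.1 and B.3 give $W(x_{n'})>W(x_n)$. By induction $W(x_n)\ge1$ at all the chosen times, and the displayed bound covers the times in between. The same argument applies to the circle $\{|x|=3\kappa\}$. $\square$

*Proof of (ii).* Take $n_0$ large enough that $C\alpha_{n_0+1}\le\frac12$ in (7). Then

$$
|\theta_{n+1}-\theta_n|\le\tfrac12(1+|\theta_n|),\qquad n\ge n_0 .
\tag{18}
$$

Choose $m\ge m_1$ so that $\mathsf P\{\Delta_m\le\iota\}$ is as close to one as desired. This event depends only on the chain. By (18), every sufficiently large $\theta_{n_0}$ gives $W(x_m)\ge1$ on every sample path. Lemma B.4 proves the first claim.

For the second claim, fix a path of the chain up to time $m$ that has positive probability jointly with $\{\Delta_m\le\iota\}$. Along it, the map $\theta_{n_0}\mapsto\theta_m$ is continuous.

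By (18), the straight-line homotopies between successive iterates avoid any given point when $\theta_{n_0}$ ranges over a sufficiently large circle. The image of the circle therefore winds once around that point, so the map is onto. Hence a non-empty open set of initial conditions gives $W(x_m)>1$ and $|x_m|<3\kappa$. Lemma B.4 then yields $|\theta_n|^\nu\asymp n^\sigma$.

*Proof of (iii).* Let $m$ be a starting time to which (ii) applies, for matrices bounded by $\sup\|\partial f\|$. The event $X_0=\dots=X_m=1$ has positive probability. On this event, the parameter does not move before time $m$ if $Q^{\theta_0}(1)=r(1)/(1-\beta)$.

Since $H$ is a diffeomorphism, this equation has arbitrarily large solutions. By continuity, $|\theta_m|$ is large for all $\theta_0$ near such a solution. Apply (ii) from time $m$, using the Markov property.

*Rescaling.* Replacing $H$ by $\delta'H(\cdot/\delta')$ is equivalent to dividing both the parameter and the reward by $\delta'$. This leaves $\mathcal K$ and $\varepsilon_1$ unchanged. For small $\delta'$ it gives $|H(\theta)-\theta|\le\delta|\theta|^{1-\nu}$, which completes the proof of the theorem.

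For the alternating chain, $\xi=0$ and the sample path is deterministic. Part (ii) then gives divergence whenever $|\theta_{n_0}|\ge R$, for some finite $R$. Rescaling replaces $R$ by $\delta'R$, as claimed in Section 2.2. $\square$

## C Proof of Thm. 2.3

### C.1 Gradient gains

The change of variables $\theta\mapsto D^{-1/2}\theta$ reduces to $D=I$. Denote

$$
\ell_n=(1+|\bar f(\theta_n)|^2)^{1/2}\asymp1+|\theta_n|,\qquad
u_n(z)=\frac{f(\theta_n,z)}{\ell_n},\qquad
\bar u_n=\frac{\bar f(\theta_n)}{\ell_n},\qquad
m_n=\hat A_n^\top\bar u_n .
$$

The vectors $u_n(z)$ and $\bar u_n$ are bounded, with increments $O(1/n)$.

The gradient of $\frac12\log(1+|\bar f|^2)$ has local Lipschitz constant $O(1/\ell_n)$ near $\theta_n$. Using $\rho>\sigma$, we obtain

$$
\log\ell_{n+1}-\log\ell_n=-\alpha_{n+1}\bar u_n^\top A(\theta_n)\hat A_n^\top u_n(\Phi_{n+1})+O(n^{-1-\sigma}+\ell_n/n^2),
$$

$$
m_{n+1}-m_n=\gamma_{n+1}\big[\partial f(\theta_n,\Phi_{n+1})^\top\bar u_n-m_n\big]+O(1/n).
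$$

The energy $E_n=\log\ell_n+\frac12n^{-\sigma}|m_n|^2$ therefore satisfies

$$
E_{n+1}-E_n\le\alpha_{n+1}\big[w_n(\Phi_{n+1})-|m_n|^2\big]+C(n^{-1-\sigma}+\ell_n/n^2),
$$

where

$$
w_n(z)=\bar u_n^\top\partial f(\theta_n,z)\,m_n-\bar u_n^\top A(\theta_n)\hat A_n^\top u_n(z).
$$

The function $w_n$ is bounded and adapted, has $\pi$-mean zero, and has increments $O(\gamma_n+\ell_n/n)$. Write $w_n(\Phi_{n+1})=\sum_zw_n(z)I_{n+1}(z)$ and insert (8). The martingale part of $\sum\alpha_{n+1}w_n(\Phi_{n+1})$ converges a.s. Summing the remaining part by parts gives

$$
\log\ell_k\le\log\ell_n+\epsilon_n+C\sum_{j=n}^{k-1}\frac{\ell_j}{j^2},\qquad k\ge n,
$$

where $\epsilon_n\to0$ a.s. and does not depend on $k$.

If $\liminf\ell_n/n=0$, choose a large $n$ with $\ell_n/n$ small. Induction gives $\ell_k\le2\ell_n$ for all $k\ge n$. The iterates are bounded, and Thm. 2.1 gives convergence.

For the example, let $f$ be the identity outside the balls of radius $\frac13$ centered at $je_1$, $j\ge1$. Inside each ball, let $f$ rotate about the center in the $(e_1,e_2)$-plane. The angle is a fixed smooth function of the distance to the center, equal to a half-turn near the center and to zero near the boundary.

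This is a bi-Lipschitz diffeomorphism with bounded second derivatives, so $f\in\mathcal F_1$. It fixes each center, and its Jacobian there is the half-turn $U$, for which $U^\top e_1=-e_1$. Starting from $\theta_{n_0}=(n_0+1)e_1$ and $\hat A_{n_0}=U$ gives $\theta_n=(n+1)e_1$ for all $n$. This proves (i).

### C.2 Every other gain has a resonant loop

Write $G'_A[Y]$ for the derivative of $G$ at $A$ in the direction $Y$. For a fixed value of $\bar f$, the next lemma identifies the gains for which the lag term in (3) contributes an exact differential to $|\bar f|^2$.

**Lemma C.1.** *If a smooth descent gain satisfies*

$$
c^\top\big(XG'_A[Y]-YG'_A[X]\big)c=0\qquad\text{for all }A,X,Y,c,
\tag{19}
$$

*then it is a gradient gain.*

*Proof.* Take $Y=uk^\top$, $c\perp u$ and $X=cp^\top$, with $p$ arbitrary. Then (19) gives $G'_A[uk^\top]c=0$. Hence $G'_A[uk^\top]=-t(u,k)u^\top$ for some vector $t(u,k)$.

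Additivity in $u$, applied to linearly independent pairs, shows that $t$ does not depend on $u$. Therefore $G'_A[Y]=-D(A)Y^\top$ for a matrix $D(A)$. Taking $X=cp^\top$ and $Y=ck^\top$ in (19) shows that $D(A)$ is symmetric.

It follows that column $j$ of $G(A)$ depends only on row $j$ of $A$. Its derivative with respect to that row is $-D(A)$. Using two different values of $j$, we conclude that $D$ is constant, so that $G(A)=G_0-DA^\top$. Applying (4) to $tA$ for small $t$ of both signs gives $G_0=0$, and then $D>0$. $\square$

**Lemma C.2.** *Under the hypotheses of Thm. 2.3(ii), there are unit vectors $c,e$, a vector $a\perp e$, a number $b>0$ and a smooth $1$-periodic matrix function $B$ such that*

$$
c^\top B(t)e=b,\qquad a^\top G(B(t))c>0,\qquad
\int_0^1(B+\dot B)\,G(B)\,c\,dt=\sigma c .
$$

*Proof.* **Choice of a base point.** By Lemma C.1 and bilinearity, (19) fails for some $A_0$, unit vector $c$ and rank-one matrices $X,Y$. Since $d\ge3$, there is a unit vector $e$ with $Xe=Ye=0$. Put $h(A)=G(A)c$.

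If $0\ne A^\top c\perp e$, then (4) shows that $h(A)\notin\mathbb Re$. The analytic set $\{A:h(A)\in\mathbb Re\}$ is therefore nowhere dense. After perturbing $A_0$, and changing the sign of $e$ if necessary, we may assume that

$$
h(A_0)\notin\mathbb Re,\qquad b:=c^\top A_0e>0 .
$$

Let $a$ be the projection of $h(A_0)$ onto $e^\perp$, and let $\mathcal H=\{A:c^\top Ae=b\}$. Choose a ball $\mathcal U\subset\mathcal H$ about $A_0$ on which $a^\top h>0$.

Consider smooth loops $\Gamma:[0,1]\to\mathcal U$ that equal $A_0$ near both endpoints, and define

$$
\mathcal I(\Gamma)=\int_0^1\dot\Gamma\,h(\Gamma)\,dt\in\mathbb R^d .
$$

Concatenation and reversal show that the values of $\mathcal I$ form an additive group.

**The values span $\mathbb R^d$.** Otherwise some $\ell\ne0$ is orthogonal to all of them. The form $\ell^\top(dA)h(A)$ is then closed on $\mathcal U$, and by analyticity on all of $\mathcal H$. That is,

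$$
\ell^\top\big(\tilde Xh'_A[\tilde Y]-\tilde Yh'_A[\tilde X]\big)=0
$$

for all $A\in\mathcal H$ and all directions $\tilde X,\tilde Y$ tangent to $\mathcal H$. The directions $X,Y$ exclude $\ell\in\mathbb Rc$.

We can therefore choose $u_1\perp c$ with $\ell^\top u_1=1$, and $u_2\perp\ell$ with $c^\top u_2=1$. Take $\tilde X=u_1p^\top$, with $p$ arbitrary, and $\tilde Y=u_2a^\top$. Both are tangent to $\mathcal H$, and the identity gives $h'_A[\tilde Y]=0$ on $\mathcal H$. Thus

$$
c^\top(A_0+t\tilde Y)\,h(A_0+t\tilde Y)=c^\top A_0h(A_0)+t\,a^\top h(A_0).
$$

This is positive for large $t$, which contradicts (4).

**Every value is attained.** Shrinking a loop toward $A_0$ by a factor $s\in[0,1]$ gives a smooth curve of values of $\mathcal I$ starting at zero. The tangents to these curves at points $s\in(0,1)$ span $\mathbb R^d$.

Choose $d$ independent tangents and concatenate the corresponding loops. This gives a family $\Gamma_{\mathbf s}$, with $\mathbf s\in\mathbb R^d$ near some $\mathbf s^0$, for which $\mathbf s\mapsto\mathcal I(\Gamma_{\mathbf s})$ has invertible derivative at $\mathbf s^0$. The group of values has an interior point, so it is all of $\mathbb R^d$. By appending one fixed loop, we can arrange that

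$$
\mathcal I(\Gamma_{\mathbf s^0})=\sigma c-A_0h(A_0).
$$

Finally, let $B$ traverse $\Gamma_{\mathbf s}$ during $[0,\tau]$ and rest at $A_0$ during $[\tau,1]$. The required identity reads

$$
(1-\tau)A_0h(A_0)+\tau\int_0^1\Gamma_{\mathbf s}\,h(\Gamma_{\mathbf s})\,dt+\mathcal I(\Gamma_{\mathbf s})=\sigma c .
$$

It holds at $(\tau,\mathbf s)=(0,\mathbf s^0)$. The implicit function theorem gives a solution with $\tau>0$. $\square$

### C.3 A divergent trajectory

Put $t_n=\sum_{j\le n}\gamma_j\sim n^\sigma/\sigma$, and define

$$
B_n=B(t_n),\qquad A_n=B_n+\frac{B_{n+1}-B_n}{\gamma_{n+1}}=(B+\dot B)(t_n)+O(\gamma_n).
$$

Note that $c^\top A_ne=b$. We will arrange that $\hat A_n=B_n$, $\partial f(\theta_n)=A_n$ and $f(\theta_n)=y_n$, with $y_n$ as follows.

**Lemma C.3.** *For large $n$, the recursion*

$$
y_{n+1}=[I+\alpha_{n+1}A_nG(B_{n+1})]\,y_n
$$

*has a solution with $y_n=n^\sigma(c+o(1))$.*

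*Proof.* Let $N=(B+\dot B)G(B)$, with mean $\bar N$, and let $\Lambda$ be a periodic primitive of $N-\bar N$. Put $M=\bar N-\sigma I$, so that $Mc=0$. Substitute

$$
y_n=n^\sigma[I+n^{-\sigma}\Lambda(t_n)](c+\xi_n).
$$

We have $A_nG(B_{n+1})=N(t_n)+O(\gamma_n)$ and

$$
(n+1)^{-\sigma}\Lambda(t_{n+1})-n^{-\sigma}\Lambda(t_n)=\alpha_{n+1}[N(t_n)-\bar N]+O(n^{-1-\sigma}).
$$

The recursion therefore becomes

$$
\xi_{n+1}=\Big(\frac{n+1}n\Big)^M\xi_n+R_n(c+\xi_n),\qquad\|R_n\|=O(n^{-1-\sigma}),
$$

where $t^M=\exp(M\log t)$.

Choose $\varrho\in(0,\sigma)$ so that no eigenvalue of $M$ has real part $-\varrho$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for real parts below and above $-\varrho$. It suffices to solve

$$
\xi_n=\sum_{n_1\le j<n}\Big(\frac n{j+1}\Big)^M\Pi_-R_j(c+\xi_j)-\sum_{j\ge n}\Big(\frac n{j+1}\Big)^M\Pi_+R_j(c+\xi_j).
$$

Both kernels have norm at most $C((j+1)/n)^\varrho$, and $\sum_jj^{\varrho-1-\sigma}<\infty$. For large $n_1$, the right side is therefore a contraction on bounded sequences. Its fixed point satisfies $\xi_n=O(n^{-\varrho})$. $\square$

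Define $\theta_{n_1}=0$ and $\theta_{n+1}=\theta_n+\alpha_{n+1}G(B_{n+1})y_n$. Then

$$
y_{n+1}-y_n=A_n(\theta_{n+1}-\theta_n),\qquad
\theta_{n+1}-\theta_n=\gamma_{n+1}[h(B(t_n))+o(1)].
$$

Hence the increments vanish, and $\theta_n=t_n(v+o(1))$, where $v=\int_0^1h(B)\,dt$ satisfies $a^\top v>0$.

After discarding finitely many indices, we have, for $m>n$,

$$
a^\top(\theta_m-\theta_n)\asymp|\theta_m-\theta_n|\asymp t_m-t_n .
$$

Since $\|A_m-A_n\|\le C(t_m-t_n)$, summation gives, for all remaining $m,n$,

$$
\|A_m-A_n\|\le C|a^\top(\theta_m-\theta_n)|,\qquad
|y_m-y_n-A_n(\theta_m-\theta_n)|\le C|a^\top(\theta_m-\theta_n)|^2 .
\tag{20}
$$

### C.4 Extension to a problem in $\mathcal F_1$

We use Whitney's extension theorem in the following form [17, Ch. VI, Thm. 4]. Suppose bounded values $g(p)$ and bounded derivatives $g'(p)$ are prescribed on a closed subset of a Euclidean space, with

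$$
\|g'(p)-g'(q)\|\le C|p-q|,\qquad |g(p)-g(q)-g'(q)(p-q)|\le C|p-q|^2 .
$$

Then these data extend to a bounded $C^1$ function whose derivative is bounded and Lipschitz.

The vectors $v$ and $e$ are linearly independent. Choose an invertible matrix $L$ with $Lv=\sigma c$ and $c^\top Le=b$. Then $g_n:=y_n-L\theta_n=o(t_n)$, and $g_n$ is a Lipschitz function of $a^\top\theta_n$.

Interpolate this function linearly, extend it as a constant to the left, and mollify at unit scale. We obtain $g_0:\mathbb R\to\mathbb R^d$ with bounded first and second derivatives and $g_0(t)=o(|t|)$, for which $g_n-g_0(a^\top\theta_n)$ is bounded.

At the points $\theta_n$, prescribe the values and derivatives

$$
g_n-g_0(a^\top\theta_n),\qquad A_n-L-g_0'(a^\top\theta_n)\,a^\top .
$$

These are bounded and satisfy inequalities of the form (20). The $c$-component of each prescribed derivative annihilates $e$. Since $a\perp e$, the data for that component also satisfy Whitney's conditions after the points are projected onto $e^\perp$.

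Extend the $c$-component on $e^\perp$, making it constant in the direction $e$, and extend the other components on $\mathbb R^d$. Adding back $g_0(a^\top\theta)$ gives a function $g$ with bounded, Lipschitz derivative and

$$
g(\theta_n)=y_n-L\theta_n,\qquad\partial g(\theta_n)=A_n-L,\qquad g(\theta)=o(|\theta|),\qquad c^\top\partial g\,e\equiv0 .
$$

Let $\chi_1$ be a smooth cutoff on the unit sphere, equal to one near $v/|v|$ and supported within distance $\tau$ of it. With $\chi$ as in Section B.2, set

$$
\chi_2(\theta)=\chi_1(\theta/|\theta|)\,\chi(|\theta|/R),\qquad f(\theta)=L\theta+\chi_2(\theta)g(\theta).
$$

Then F1 holds with $\nu=1$. Outside the support of $\chi_2$ we have $f(\theta)=L\theta$, so the inequality in F2 holds there.

On the support, with $o(1)$ referring to $R\to\infty$ for fixed $\tau$,

$$
f=|L\theta|\,\big(c+O(\tau)+o(1)\big),\qquad
\partial f\,e=Le+\chi_2\,\partial g\,e+o(1).
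$$

Since $\partial g\,e$ is bounded and orthogonal to $c$,

$$
e^\top(\partial f)^\top f=|L\theta|\,\big(b+O(\tau)+o(1)\big).
$$

Choose $\tau$ small and then $R$ large. The right side is at least $\frac b2|L\theta|$, which proves F2. Thus $f\in\mathcal F_1$.

For all large $n$, the cutoff $\chi_2$ equals one near $\theta_n$, so that $f(\theta_n)=y_n$ and $\partial f(\theta_n)=A_n$. Start (1) at any such time $n_0$, from $(\theta_{n_0},B_{n_0})$. By induction it produces exactly the sequence $(\theta_n,B_n)$. This trajectory has vanishing increments and satisfies $|\theta_n|\asymp n^\sigma$, which proves (ii). $\square$
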